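# Parameter Counting Determines Identifiability in Class–Community Models of Higher-Order Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent-variable models of hypergraphs can be interpreted only when the data determine their parameters. Hood, De Bacco and Schein group nodes into $C$ classes and classes into $K$ communities. Their identifiability guarantee, for interactions of order at most $D$, requires $K\le (D(C-1)+1)/2$. Known results on symmetric tensors allow larger $K$, but they recover the memberships from the highest order alone. We show that all orders together identify generic memberships whenever an explicit parameter count is positive, and fail to do so when it is negative. This holds for every pair $(C,D)$ outside a list of 39, and on that list we lose at most two values of $K$. Only interactions among distinct nodes are used. For fixed $C$ and large $D$, the threshold is asymptotically $C$ times the highest-order bound.

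## I. Introduction

Many systems are recorded as interactions among groups of varying size, such as drugs taken together or legislators sponsoring a bill. Hood, De Bacco and Schein (1) model such hypergraphs with one low-rank symmetric tensor for each interaction order. The tensors share their membership matrices, and scientific conclusions are read from these matrices. It therefore matters how many communities the model can carry before the matrices cease to be unique.

Earlier work offers three routes to this question. The first, taken in (1), applies Kruskal's theorem (2) and gives a bound linear in $C$ and $D$. The second applies the theorem of Chiantini, Ottaviani and Vannieuwenhoven (3) to the highest order. With three exceptions, it gives uniqueness for $K<\binom{C+D-1}{D}/C$. Comon, Qi and Usevich (4) carry this bound over to tensors of several orders with shared factors, and it is the strongest general bound we know. Joint decompositions of a few special formats are treated in (5). The third route deduces uniqueness for $K$ terms from a dimension statement for $K+1$ terms (6). It needs that statement as an input, and it generally misses the last admissible $K$. All three routes concern complete tensors, whereas a hypergraph has no entries with repeated nodes.

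Here we find the threshold when all orders are used together. The main idea is to assign each community to one order, which is made responsible for locating it. Splittings of this kind are standard (7), but they lose a rounding error in every order. We remove these errors by placing a few communities on a curve, in the spirit of the Horace method (8). A community on the curve can pass exactly one of its equations to another order.

Two further steps complete the argument. We control the remaining communities with an interpolation lemma for arbitrary subspaces of polynomials, which adapts the stationarity argument of Ådlandsvik (9) and of Blomenhofer and Casarotti (10). We then pass from local to global uniqueness by the contact-locus method of Chiantini and Ciliberto (11). A real, positive definite Hessian lets us do so with only one equation to spare.

## II. Results

### A. The model

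**Rates.** For $2\le d\le D$ and nodes $i_1<\dots<i_d$ in $\{1,\dots,N\}$, the model of (1) draws independent Poisson counts with means

$$\mu^{(d)}_{i_1\dots i_d}=\Lambda^{(d)}(\theta_{i_1},\dots,\theta_{i_d}),\qquad \Lambda^{(d)}=\sum_{k=1}^K\gamma_k^{(d)}\,w_k^{\otimes d}.$$

The $\theta_i$ are the rows of an $N\times C$ matrix $\Theta$. The $w_k$ are the columns of $W=[I_C\mid w_{C+1},\dots,w_K]$. All columns of $\Theta$ and $W$ are probability vectors.

In the semi-assortative model, the rates $\Gamma=(\gamma_k^{(d)})$ are positive. The omniassortative model relaxes this, for $c\le C$, to $\gamma_c^{(d)}+\sum_{k>C}\gamma_k^{(d)}w_{ck}^d>0$. Our results apply to both.

**Identifiability.** The memberships are *generically identifiable* if, for almost every $(\Theta,W,\Gamma)$, every parameter of the same size with the same distribution has the same $(\Theta,W)$, up to relabeling classes and communities. The *full model* is generically identifiable if $\Gamma$ is determined as well.

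### B. The threshold

Put $n=C-1$ and $h_d=\binom{n+d}{d}$. The tensor $\Lambda^{(d)}$ has $h_d$ distinct entries and $K$ rates of its own. It can therefore supply $(h_d-K)_+$ equations toward the $nK$ coordinates of the communities. Define

$$E(K)=\sum_{d=2}^D(h_d-K)_+-nK,\qquad K^*=\max\{K:E(K)>0\}.$$

The function $E$ is strictly decreasing. Let $\mathcal E$ be the following set of 39 pairs $(C,D)$:

$$\mathcal E=\{(5,3)\}\cup\{(C,D):5\le D\le7,\ 3\le C<(D-1)(D-3)\}.$$

**Theorem 1 (Memberships).** *Let $K\ge C\ge2$, $D\ge3$ and $N\ge\max\{2C+1,\ C+D-1\}$.*

*(a) If $E(K)<0$, almost every parameter shares its distribution with a continuum of different memberships.*

*(b) If $E(K)>0$ and $(C,D)\notin\mathcal E$, the memberships are generically identifiable. For $C=2$, the condition $E(K)\ge0$ suffices.*

*(c) If $(C,D)\in\mathcal E$, the memberships are generically identifiable for $K\le K^*-2$.*

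**Corollary 2 (Full model).** *Under the same assumptions, if $D\ge4$, the full model is generically identifiable if and only if $K\le\binom{C+1}{2}$. If $D=3$, it is generically identifiable for $K<C(C+5)/6$, except possibly at $(C,K)=(5,8)$, and it is not for $K>C(C+5)/6$.*

The obstruction at $\binom{C+1}{2}$ comes from the pairwise rates and appears in (4, Proposition 25). It shows that the identifiability corollary of (1) needs an extra hypothesis. For example, $(C,K,D)=(2,4,7)$ satisfies the bound of (1), yet three entries of $\Lambda^{(2)}$ cannot determine four rates.

### C. Comparison with earlier bounds

All eight datasets in (1) satisfy our condition on $N$. The table gives the largest $K$ allowed by each bound for three of them.

| Dataset | $(C,D)$ | Bound of (1) | Highest order (3, 4) | Theorem 1 | Full model |
|---|---|---|---|---|---|
| `justice` | $(3,9)$ | 9 | 18 | 27 | 6 |
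| `contact-high-school` | $(12,5)$ | 28 | 363 | 440 | 78 |
| `senate-committees` | $(4,31)$ | 47 | 1495 | 3188 | 10 |

For each fixed $t$, the inequality $E(K^*+1)\le0$ gives $(n+t)(K^*+1)\ge\sum_{i<t}h_{D-i}$. Hence $K^*/h_D\to1$ as $D\to\infty$ with $C$ fixed. The highest order alone reaches the fraction $1/C$.

## III. Conclusions

Lower-order interactions carry information about memberships that the highest order lacks, and a parameter count measures that information. Memberships can remain identifiable long after the low-order rates have ceased to be.

Some cases remain undecided. We do not settle the equality $E(K)=0$ for $C\ge3$, which occurs for at most one $K$ per pair. Theorem 1 also omits the last two values of $K$ for the pairs in $\mathcal E$, and we do not claim that identifiability fails there. The bound on $N$ has not been optimized. Our guarantees concern generic parameters and exact distributions, so estimation from a finite sample is a separate question.

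## References

1. J. Hood, C. De Bacco, A. Schein, Broad spectrum structure discovery in large-scale higher-order networks. arXiv:2505.21748.
2. N. Sidiropoulos, R. Bro, On the uniqueness of multilinear decomposition of N-way arrays. *J. Chemometrics* **14** (2000).
3. L. Chiantini, G. Ottaviani, N. Vannieuwenhoven, On generic identifiability of symmetric tensors of subgeneric rank. *Trans. AMS* **369** (2017).
4. P. Comon, Y. Qi, K. Usevich, Identifiability of an X-rank decomposition of polynomial maps. arXiv:1603.01566.
5. E. Angelini, F. Galuppi, M. Mella, G. Ottaviani, On the number of Waring decompositions for a generic polynomial vector. arXiv:1601.01869.
6. A. Massarenti, M. Mella, Bronowski's conjecture and the identifiability of projective varieties. arXiv:2210.13524.
7. H. Abo, G. Ottaviani, C. Peterson, Induction for secant varieties of Segre varieties. *Trans. AMS* **361** (2009).
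8. J. Alexander, A. Hirschowitz, Polynomial interpolation in several variables. *J. Algebraic Geom.* **4** (1995).
9. B. Ådlandsvik, Joins and higher secant varieties. *Math. Scand.* **61** (1987).
10. A. Taveira Blomenhofer, A. Casarotti, Nondefectivity of invariant secant varieties. arXiv:2312.12335.
11. L. Chiantini, C. Ciliberto, Weakly defective varieties. *Trans. AMS* **354** (2002).
12. E. Ballico, On the weak non-defectivity of Veronese embeddings of projective spaces. *Cent. Eur. J. Math.* **3** (2005).
13. M. Mella, Singularities of linear systems and the Waring problem. arXiv:math/0406288.
14. Y. Zhang, J. Kileel, Moment estimation for nonparametric mixture models through implicit tensor decomposition. arXiv:2210.14386.

## IV. Methods

### A. Communities as weighted points

**Configurations.** Identify the hyperplane $\{w:\sum_cw_c=1\}$ with $\mathbb C^n$. Let $\mathcal P_d$ be the space of polynomials of degree at most $d$ on it, so that $\dim\mathcal P_d=h_d$. Write $m_d=h_d-K$.

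For a set $S$ of orders, a *configuration* is an element $x=(p_k,\gamma_k)_{k\le K}$ of $\mathcal X=(\mathbb C^n\times\mathbb C^S)^K$. Its tensors are equivalent to the linear functional

$$\Psi(x):(f_d)_{d\in S}\longmapsto\sum_{d,k}\gamma_k^{(d)}f_d(p_k)\qquad\text{on }\bigoplus_{d\in S}\mathcal P_d .$$

Call $K$ *recoverable* if, for $S=\{2,\dots,D\}$ and all $x$ in a nonempty Zariski open set, $\Psi(x')=\Psi(x)$ implies $\{p'_k\}=\{p_k\}$. It is enough to prove this implication for a subset of the orders.

**Regularity.** The annihilator $\mathcal N(x)$ of the image of $d\Psi_x$ consists of the tuples $f$ satisfying

$$f_d(p_k)=0\quad(\text{all }d,k),\qquad \sum_d\gamma_k^{(d)}\nabla f_d(p_k)=0\quad(\text{all }k).\tag{M}$$

Call $x$ *regular* if these equations are independent. Equivalently, $d\Psi_x$ is injective, or $\dim\mathcal N(x)=\sum_{d\in S}m_d-nK$.

A point has *type $d$* if $\gamma_k$ is the coordinate vector $e_d$. It is *$d$-split* if $\gamma_k=e_d+e_D$. We record that $E(h_{D-1})=(n/D-n)h_{D-1}<0$, so $K^*<h_{D-1}$.

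### B. Interpolation facts

A *simple point* requires a polynomial to vanish. A *double point* also requires its gradient to vanish. We use three published results, for $n\ge2$.

**(F1)** If $d\ge3$ and $a(n+1)<h_d$, then $a$ general double points impose independent conditions on $\mathcal P_d$ (8).

**(F2)** In (F1), a general solution has nonsingular Hessian at the $a$ points in each of two cases. The first is $d\ge4$ with $(d,n,a)\ne(6,2,9),(4,3,8)$. The second is $d=3$, $n\ge3$ and $a\le(n+1)(n+2)/6$. See (12, Theorem 1.1) and (13, Theorem 4.1, Corollary 4.7 and the proof of Lemma 5.1).

**(F3)** If $r<(C+2)(C+3)/6$ and $(C,r)\ne(5,9)$, the cubics in $\mathbb P^C$ singular at $r$ general points have no other common singular point (3, Theorem 1.2).

We also use an elementary fact.

**(F4)** Let $Y$ be $\mathbb C^n$ or a hyperplane, and let $V\subset\mathcal P_d$ restrict injectively to $Y$. Then $t\le\dim V$ general simple points of $Y$ impose independent conditions on $V$. Suppose $t<\dim V$. If $V$ has a member with nonsingular Hessian at a given point, such a member survives. If $Y=\mathbb C^n$, some surviving member has nonzero gradient at the last point imposed.

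To see this, impose the points one at a time. A nonzero $V$ does not vanish on $Y$. If $\dim V\ge2$, evaluations on $Y$ cut out infinitely many hyperplanes of $V$, while the Hessian determinant has finitely many linear factors. The last assertion holds because the ratio of two independent members is nonconstant.

# Supplementary Materials

## Supplementary Note 1: Theoretical properties

### A. Summary of results

The first lemma connects configurations to hypergraphs.

**Lemma 3.** *If $K$ is recoverable, so is every smaller number. If in addition $K\ge C$ and $N\ge\max\{2C+1,C+D-1\}$, the memberships are generically identifiable.*

The second tests recoverability at a single configuration. For $f\in\mathcal N(x)$, put $H_f=\sum_d\gamma_1^{(d)}\nabla^2f_d(p_1)$. Consider the following equations in $(v,\eta)\in\mathbb C^n\times\mathbb C^S$, imposed for all $f\in\mathcal N(x)$:

$$v\cdot\nabla f_d(p_1)=0\quad(d\in S),\qquad H_fv+\sum_d\eta_d\nabla f_d(p_1)=0.\tag{S1}$$

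**Lemma 4.** *Let $D\in S$ and $K\le h_{D-1}$. Then $K$ is recoverable if some regular $x$ passes one of these tests.*

*(T1) Complex conjugation fixes $(p_1,\gamma_1)$ and permutes the other pairs, and $H_f$ is positive definite for some real $f\in\mathcal N(x)$.*

*(T2) Every solution of (S1) is a multiple of $(0,\gamma_1)$.*

*(T3) The vectors $\nabla f_d(p_1)$, for $f\in\mathcal N(x)$ and $d\in S$, span $\mathbb C^n$.*

The next two lemmas supply the interpolation that we need beyond (F1)–(F4).

**Lemma 5.** *Let $d\ge2$, and let $V\subset\mathcal P_d$ be any subspace of codimension $\ell\le(1-1/d)h_{d-1}$. If $\dim V-a(n+1)\ge\binom n2$, then $a$ general double points impose independent conditions on $V$.*

**Lemma 6.** *Let $n\ge2$, and let $V$ be a finite-dimensional space of real polynomials with a double point at $y\in\mathbb R^n$. Suppose that the Hessian at $y$ maps $V$ onto the symmetric matrices and has nonzero kernel. For each $t<\dim V$, there are $t$ real simple points that impose independent conditions on $V$ and leave a member with positive definite Hessian at $y$.*

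When rounding causes no loss, split points are unnecessary.

**Lemma 7.** *Let $n\ge2$, $D\ge4$ and $D\in S\subset\{3,\dots,D\}$. Suppose $K=\sum_{d\in S}a_d$ with integers satisfying $0\le na_d<m_d$ and $a_D\ge1$. If $(D,n,a_D)\ne(6,2,9),(4,3,8)$, then $K$ is recoverable.*

Two propositions then give the threshold.

**Proposition 8.** *If $C\ge3$, $D\ge5$ and $(C,D)\notin\mathcal E$, then $K^*$ is recoverable.*

**Proposition 9.** *The number $K$ is recoverable in each of these cases: (i) $C=2$ and $E(K)\ge0$; (ii) $D=3$, $E(K)>0$ and $(C,K)\ne(5,8)$; (iii) $D=4$, $C\ge3$ and $K=K^*$.*

### B. Proofs

**Proof of Lemma 3.** Suppose $x$ has distinct points and $x'$ lies in the same fiber of $\Psi$ with a different point set. Then some point of $x$ is missing from $x'$. This remains true after appending to both the same pair $(p,\gamma)$, with $p$ outside $x$. A Zariski dense set of failures for $K-1$ therefore gives one for $K$.

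For the second claim we use off-diagonal blocks, a standard device; compare (14). Generically, $\Lambda^{(2)}$ is invertible and any $C$ rows of $\Theta$ are independent. Let $(\tilde\Theta,\tilde W,\tilde\Gamma)$ have the same distribution, and hence the same means.

Given a set $I$ of $C+1$ nodes, choose a disjoint set $J$ of $C$ nodes. The observed block

$$\Theta_I\Lambda^{(2)}\Theta_J^\top=\tilde\Theta_I\tilde\Lambda^{(2)}\tilde\Theta_J^\top$$

has rank $C$. Thus $\tilde\Theta_I=\Theta_IG_I$ for an invertible $G_I$. Sets sharing $C$ nodes have the same $G_I$, so $\tilde\Theta=\Theta G$ for a single $G$. The columns of $G$ sum to one.

The tensor $\Lambda^{(d)}-\sum_k\tilde\gamma_k^{(d)}(G\tilde w_k)^{\otimes d}$ vanishes on any $d$ distinct rows of $\Theta$. Once $d-1$ rows are fixed, at least $C$ rows remain, and they span $\mathbb R^C$. The last argument may therefore be arbitrary. Repeating this for each argument shows that the tensor is zero. So the configurations with points $w_k$ and $G\tilde w_k$ lie in the same fiber of $\Psi$.

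The Zariski closure of the set where recovery fails is a proper subset of $\mathcal X$, invariant under invertible affine maps of $\mathbb C^n$. Such maps move $n+1$ general points to the vertices of the simplex. The closure therefore does not contain the slice where $p_1,\dots,p_C$ are these vertices, and it meets the real slice in a null set.

Generically, then, $\Theta W$ and $\tilde\Theta\tilde W$ have the same columns. The vertices of their convex hull are the columns of $\Theta$, and also those of $\tilde\Theta$. This determines $\Theta$, and then $W$, up to relabeling. ∎

**Proof of Lemma 4.** Call a regular configuration *pinned* if (S1) forces $v=0$. We first show that pinned configurations are Zariski dense.

Near a regular configuration, $\mathcal N(x)$ varies continuously. Test (T3) is open and forces $v=0$. Test (T2) is also open, because $(0,\gamma_1)$ is always a nonzero solution.

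Under (T1), consider nearby configurations with the same conjugation symmetry. They form an open subset of a real form of $\mathcal X$, so they are Zariski dense. For each of them, $\mathcal N(x)$ is stable under conjugation and contains a real $f$ with $H_f$ positive definite. The vectors $\nabla f_d(p_1)$ are real, so (S1) gives $\bar v\cdot\nabla f_d(p_1)=0$. It follows that $\bar v^\top H_fv=0$, and so $v=0$.

Being pinned is a constructible condition. By symmetry among the points, there is a dense Zariski open set $\mathcal U$ of regular configurations for which the analogue of (S1) at every $p_k$ forces $v=0$. Shrink $\mathcal U$ so that all $\gamma_k^{(D)}\ne0$ and the points impose independent conditions on $\mathcal P_{D-1}$.

The variety $\Sigma=\overline{\Psi(\mathcal X)}$ has dimension $\dim\mathcal X$, and $\Psi(\mathcal X\setminus\mathcal U)$ has smaller dimension. For general $x$, the point $\Psi(x)$ is therefore smooth on $\Sigma$, and its whole fiber lies in $\mathcal U$. Near each $x'$ in that fiber, $\Psi$ is a local isomorphism onto $\Sigma$. Comparing tangent spaces gives

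$$\mathcal N(x')=\mathcal N(x).\tag{S2}$$

Fix $j$, and let $x'(\lambda)$ be $x'$ with $\gamma'_j$ multiplied by $\lambda$. This does not change $\mathcal N$. For $\lambda$ near $1$, there is an analytic path $x(\lambda)$ through $x$ with $\Psi(x(\lambda))=\Psi(x'(\lambda))$. Along this path, $\mathcal N$ is constant.

Differentiating (M) along the path gives (S1) at each $p_k$, with $(v,\eta)=(\dot p_k,\dot\gamma_k)$. Hence $\dot p_k=0$. Differentiating the identity $\Psi(x(\lambda))=\Psi(x'(\lambda))$ now gives constants $c_k$ with

$$f(p'_j)=\sum_kc_kf(p_k)\qquad(f\in\mathcal P_D).$$

Taking $f=1$ shows that some $c_k\ne0$. Choose $L\in\mathcal P_{D-1}$ equal to $1$ at $p_k$ and to $0$ at the other points of $x$. For any affine function $z$, taking $f=(z-z(p'_j))L$ gives $z(p_k)=z(p'_j)$. Thus $p'_j=p_k$. The $p'_j$ are distinct, so the two point sets agree. ∎

**Proof of Lemma 5.** For $U\subset\mathcal P_d$, let $c(U)$ be the rank of the map $J_z:f\mapsto(f(z),\nabla f(z))$ on $U$ at a general point $z$. If $c=c(U)\ge1$, the rational map defined by $U$ has image of dimension $c-1$. A general affine subspace of that dimension dominates the image, so $U$ restricts injectively to it. Therefore

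$$\dim U\le\binom{c-1+d}{d}.\tag{S3}$$

This also holds for $c=0$, when both sides vanish.

Let $V_i$ be the subspace of $V$ with double points at general $z_1,\dots,z_i$. Put $c_i=c(V_{i-1})=\dim V_{i-1}-\dim V_i$. This sequence is nonincreasing, and we must show that $c_a=n+1$. Suppose instead that $c_a\le n$. Let $i\ge a$ be the first index with $c_{i+1}=c_i$. Write $c=c_i$ and $j=n+1-c$, so that $1\le j\le n+1$.

For general $z$, we have $J_z(V_{i-1})=J_z(V_i)$. Since $V_i$ is symmetric in its points, $J_z(V_{i-1})$ is unchanged when one of $z_1,\dots,z_{i-1}$ is replaced by another general point. Replacing them one at a time shows that it does not depend on them.

Let $U$ be the span of the spaces $V_{i-1}$ over all general choices of points. Finitely many choices suffice to span it, so $c(U)=c$. Now choose $z_1,\dots,z_{i-1}$ general with respect to $U$ as well. Each $U\cap V_t$ with $t\le i-1$ lies between $V_{i-1}$ and $U$, so $c(U\cap V_t)=c$. Each of the $i-1$ double points thus imposes $c$ conditions on $U$, and

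$$\dim U=\dim V_{i-1}+(i-1)c=\dim V-\sum_{t<i}(c_t-c).$$

The terms with $t<a$ are at most $j$. Those with $a\le t<i$ are distinct integers between $1$ and $j-1$. Together with (S3), this gives

$$\binom{n-j+d}{d}+(a-1)j+\binom j2\ \ge\ h_d-\ell.\tag{S4}$$

The left side is convex in $j$ for $1\le j\le n+1$. So (S4) must hold at an endpoint.

At $j=n+1$, it reads $a(n+1)+\binom n2-1\ge\dim V$, contrary to hypothesis. At $j=1$, it reads $\ell+a>h_{d-1}$. But $h_d=(1+n/d)h_{d-1}$, so the hypotheses give

$$(n+1)(\ell+a)\le n\ell+h_d\le(n+1)h_{d-1}.$$

Both endpoints are impossible. ∎

**Proof of Lemma 6.** Use coordinates $z$ centered at $y$, and let $f_0$ be the greatest common divisor of $V$. Its lowest-degree form divides both $z_1^2$ and $z_2^2$, so we may assume $f_0(0)=1$. The space $V'=V/f_0$ satisfies the same hypotheses.

Choose $f_1,f_2\in V'$ with lowest forms $z_1^2$ and $z_1z_2$, and a nonzero $f_3\in V'$ with zero Hessian at $0$. On the exceptional divisor of the blow-up at $0$, the function $f_2/f_1$ is nonconstant and $f_3/f_1$ vanishes. These two functions are therefore algebraically independent. So $V'$ has no fixed component and is not composed with a pencil. By Bertini's theorem, its general member is irreducible.

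Take a member of $V'$ with positive definite Hessian. Adding a large multiple of $f_3$, of suitable sign, makes it negative somewhere while it stays positive near $0$. Perturb it to an irreducible $f\in V'$ of maximal degree with the same properties.

Since $f$ changes sign, its real zeros are Zariski dense in $\{f=0\}$. The same is true of its real zeros outside $\{f_0=0\}$. Only scalar multiples of $f_0f$ in $V$ vanish at all these zeros. The corresponding evaluations thus have rank $\dim V-1$, and we choose $t$ independent ones. ∎

**Proof of Lemma 7.** The hypotheses give $E(K)>0$, so $K\le h_{D-1}$. Take $a_d$ general points of type $d$, with $p_1$ of type $D$. Then $\mathcal N(x)=\bigoplus_dL_d$, where $L_d\subset\mathcal P_d$ is defined by $a_d$ double points and $K-a_d$ simple points. These $K+na_d<h_d$ conditions are independent by (F1) and (F4), so $x$ is regular.

By (F2) and (F4), some member of $L_D$ has nonsingular Hessian at $p_1$. This forces $v=0$ in (S1). By (F4), each $L_d$ with $d<D$ has a member with nonzero gradient at $p_1$. This forces $\eta_d=0$. Thus (T2) holds. ∎

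**Proof of Proposition 8.** Put $K=K^*$, $E=E(K)$, $S=\{d:2\le d\le D,\ m_d>0\}$ and $s=|S|$.

*Step 1: allocation.* For $d\in S\setminus\{D\}$, divide with remainder $0\le r_d<n$:

$$m_d=na_d+r_d\quad(d\le D-2),\qquad m_{D-1}-E=na_{D-1}+r_{D-1}.$$

Put $\rho=\sum_dr_d$ and $b=K-\sum_da_d$. Then $nb=m_D+\rho$. Since $\rho\le(s-1)(n-1)$, there are $\varepsilon\in\{0,1\}$ and an integer $u\ge0$ with

$$\rho+\varepsilon+2u=nD+1.$$

Set $g=\rho+\varepsilon+u$. Supplementary Note 2 proves the following inequalities.

**(N1)** $g\le n(D-2)+1$, and $g+r_d\le nd+1$ for $d\in S$ with $d\le D-2$.

**(N2)** $a_{D-1}\ge\binom n2+1$.

**(N3)** $b-g\ge n^2-1$.

**(N4)** $\ell_d\le(1-1/d)h_{d-1}$ for $d\in S$. Here $\ell_D=n^2(D-2)+3n$, $\ell_{D-1}=nD+\binom{n+2}2$, and $\ell_d=nd+1$ otherwise.

*Step 2: the configuration.* Let $R=\{(t,t^2,\dots,t^n):t\in\mathbb C\}$. Place $g$ distinct points on $R$:

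- $r_d$ points that are $d$-split, for each $d\in S\setminus\{D\}$;
- $u$ points of type $D$;
- $\varepsilon$ points of type $D-1$, located at the origin.

The remaining points are free in $\mathbb C^n$. Among them, $a_d$ have type $d$ for $d\le D-2$, another $a_{D-1}-\varepsilon$ have type $D-1$, and $b-\rho-u$ have type $D$. Let $p_1$ be a free point of type $D-1$. All this is possible by (N2) and (N3).

The restrictions of $\mathcal P_d$ to $R$ are the polynomials in $t$ of degree at most $nd$. We decompose a gradient on $R$ into the derivative along $R$ and the *transversal* derivatives $\partial_2,\dots,\partial_n$. The quadrics $q_i=z_i-z_1z_{i-1}$, for $2\le i\le n$, vanish on $R$. Their matrix of transversal derivatives is everywhere invertible.

If $f\in\mathcal N(x)$, then $f_D|_R$ has $\rho+\varepsilon+2u=nD+1$ zeros counted with multiplicity. Hence $f_D|_R=0$. At a $d$-split point, the equation $\nabla f_D+\nabla f_d=0$ therefore separates into two parts. The derivative of $f_d$ along $R$ vanishes, and the transversal derivatives of $f_D$ are prescribed by $f_d$.

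So (M) is block triangular. It imposes:

- $K+na_d+r_d=h_d$ homogeneous conditions on $f_d$, for $d\le D-2$;
- $h_{D-1}-E$ homogeneous conditions on $f_{D-1}$;
- $K+nb-\rho=h_D$ conditions on $f_D$, with right sides determined by the lower orders.

*Step 3: independence.* We show that each block is independent for general positions in this family. In each block we first impose the conditions on $R$. We then impose the free double points using Lemma 5 and (N4), and finally the free simple points using (F4).

For $d\le D-2$, the $g+r_d\le\ell_d$ conditions on $R$ are independent by (N1) and Hermite interpolation. The dimension to be left after the free double points is $K-g-a_d\ge b-g\ge\binom n2$. So Lemma 5 applies.

For $d=D$, vanishing on $R$ imposes $nD+1$ conditions. By (N1), polynomials $\sum_iq_iF_i$ with $F_i\in\mathcal P_{D-2}$ realize arbitrary transversal derivatives at the $\rho+u$ relevant points. The conditions on $R$ are therefore independent, and their number is at most $nD+1+(n-1)g\le\ell_D$. The dimension to be left after the free double points is $\sum_da_d-\varepsilon$. This is at least $\binom n2$ by (N2).

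For $d=D-1$, we temporarily require the Hessian at $p_1$ to vanish too. We include the whole $2$-jet at $p_1$ among the initial conditions. These conditions are independent by a triangular argument:

- The $g+r_{D-1}+\varepsilon\le n(D-1)+1$ conditions on the restriction to $R$ are independent.
- The $q_i$ adjust the transversal derivatives at the origin without changing that restriction.
- Let $Q=z_1z_3-z_2^2$ if $n\ge3$, and $Q=z_1q_2$ if $n=2$, in which case $D\ge8$. Then $Q$ vanishes on $R$, is singular at the origin, and has degree at most $D-3$. So $Q\mathcal P_2$ realizes every $2$-jet at a general $p_1$ without affecting the earlier conditions.

There are at most $\ell_{D-1}$ initial conditions. Let $t=K-g-a_{D-1}+\varepsilon$ be the number of free simple points in this block. By (N3), $t\ge n^2-1$. The dimension to be left after the other free double points is

$$t+E-\binom{n+1}2\ge\binom n2 .$$

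So Lemma 5 applies again. Dropping the Hessian condition leaves a space $V$ of dimension $t+E$. Its Hessian map at $p_1$ is onto and has nonzero kernel.

*Step 4: uniqueness.* Choose the points defining $V$ real and general. Lemma 6 supplies the remaining $t$ points. With them, the block of order $D-1$ is independent and has a real solution whose Hessian at $p_1$ is positive definite.

These two properties persist under small real perturbations within the family. Independence of each other block is a nonempty Zariski open condition on the same affine family. After a perturbation, all blocks are therefore independent, and $x$ is regular.

Every solution $f_{D-1}$ of its block extends uniquely to an element $f$ of $\mathcal N(x)$, which is real if $f_{D-1}$ is. Since $H_f=\nabla^2f_{D-1}(p_1)$, test (T1) holds. ∎

**Proof of Proposition 9.**

*(i)* This is the classical apolarity argument for binary forms. Suppose $\Psi(x')=\Psi(x)$, and put $q(z)=\prod_k(z-p'_k)$. Then

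$$\sum_k\gamma_k^{(d)}p_k^{\,j}\,q(p_k)=0\qquad(0\le j<m_d).$$

The matrix $(\gamma_k^{(d)}p_k^{\,j})$ generically has rank $K$. Indeed, $E(K)\ge0$ lets us assign a type to every point, with at most $(m_d)_+$ of type $d$, and this produces Vandermonde blocks. Hence $q(p_k)=0$ for all $k$.

*(ii)* Here $E(K)>0$ means $K<C(C+5)/6$, or equivalently $K+1<(C+2)(C+3)/6$. Homogenize $(f_2,f_3)$ to forms $(F_2,F_3)$ on $\mathbb C^C$. The forms $F_3(w)+\tau F_2(w)$ are exactly the cubics on $\mathbb P^C$ singular at $(0:1)$.

Equations (M) say that this cubic is also singular at the $K$ general points $(p_k:\gamma_k^{(2)}/\gamma_k^{(3)})$. By (F1), a general $x$ is regular. The derivation of (S2) used only regularity, and it lets us assume that $x'$ has distinct points and nonzero rates. By (S2) and (F3), every $p'_j$ is one of the $p_k$.

*(iii)* Take $S=\{3,4\}$. Put

$$\beta=\frac{(n+1)(n+3)}8,\qquad X=\frac{(n+1)(n+3)(n+8)}{24}.$$

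Then $h_3+h_4=(n+2)X$ and $h_2<X<h_3$. Thus $K=X-\phi$ with $0<\phi\le1$, and

$$E:=E(K)=(n+2)\phi,\qquad m_3=n\beta+\phi .$$

*Case $n\not\equiv2\pmod4$.* If $n$ is odd, the fractional part $\{\beta\}$ is zero. If $4\mid n$, then $\{\beta\}=3/8$ and $2X$ is an integer. In both cases $\phi\ge\{\beta\}$. Take $a_3=\lfloor\beta\rfloor$ and $a_4=K-a_3$. Then

$$m_3-na_3=n\{\beta\}+\phi>0,\qquad m_4-na_4=(n+1)\phi-n\{\beta\}>0.$$

For $n=3$ we have $a_4=7$, so Lemma 7 applies throughout.

*Case $n=2$.* Here $K=6$. Take four general real points of type $4$, including $p_1$. Let the real conics $q_1,q_2$ span the pencil through them. The quartics singular at these points are spanned by $q_1^2,q_1q_2,q_2^2$.

Take a nonreal point $p_5$ on the conic $q_1+iq_2=0$, and put $p_6=\bar p_5$. Give both type $3$. We may choose $p_5$ so that the real line $p_5p_6$ avoids the first four points.

A cubic in $\mathcal N(x)$ contains this line. Its residual conic passes through all six points, so it is zero. The only remaining quartic, up to scale, is $q_1^2+q_2^2$. Thus $x$ is regular and passes (T1).

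*Case $n=6$.* Here $K=36$, $m_3=48$ and $m_4=174$. Take $8$ general points of type $3$, including $p_1$, and $28$ of type $4$. By (F1) and (F4), $x$ is regular. The quartic conditions stay independent if $p_1$ is made a twenty-ninth double point. Hence (T3) holds.

*Case $n\equiv2\pmod 4$ and $n\ge10$.* Since $4X$ is an integer, $\phi\ge1/4$ and $E\ge3$. Define the integers

$$\alpha=\beta+\tfrac18=\tfrac{(n+2)^2}8,\qquad \rho=n\alpha-m_3+1=\tfrac n8+1-\phi .$$

Then $1\le\rho\le n/2$. The number $\binom{n+3}4$ is a multiple of $n/2$, so we can write it as $un+\kappa$ with $\kappa\in\{n/2,n\}$.

The integer $K-u-2\alpha=\kappa/n-\phi-1/4$ has absolute value below one. Hence $K=u+2\alpha$. Also $\alpha-\kappa\ge n+1$: for $n=10$ we have $(\alpha,\kappa)=(18,5)$, and for $n\ge14$ we have $\alpha\ge2n+1$.

On the hyperplane $Y=\{z_n=0\}$, place $u$ general points of type $4$, another $\rho$ that are $3$-split, and $\kappa-\rho$ of type $3$. Off $Y$, place $\alpha-\kappa$ general points of type $3$ and $\alpha$ of type $4$, the latter including $p_1$.

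For $f\in\mathcal N(x)$, facts (F1) and (F4) on $Y$ give $f_4|_Y=0$. So $f_4=z_nq$ with $q\in\mathcal P_3$. At a split point, the derivatives of $f_3$ along $Y$ vanish and $q=-\partial_nf_3$. The system is again block triangular. It has $K+n\alpha-\rho=h_3-1$ conditions on $f_3$ and $h_3-E+1$ conditions on $q$.

The conditions on $f_3$ begin with part of the double-point conditions at $\alpha$ points. At most $n$ of these lie on $Y$, so they are general up to an affine map, and (F1) applies. The conditions on $q$ begin with $\alpha$ general double points.

In each block, at least $n+1$ full double points lie off $Y$. No nonzero quadric is singular at that many general points, so both resulting spaces restrict injectively to $Y$. By (F4), the remaining simple conditions are independent. Thus $x$ is regular.

Since $E>1$ and $\alpha\le(n+1)(n+2)/6$, facts (F2) and (F4) give an element $(0,z_nq)\in\mathcal N(x)$ with nonsingular Hessian at $p_1$. By (F4), another element has $\nabla f_3(p_1)\ne0$. These force $v=0$ and then $\eta_3=0$ in (S1), so (T2) holds. ∎

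**Proof of Theorem 1.**

*(a)* Use all orders. By the affine invariance noted in Lemma 3, almost every model parameter has two properties. The map $d\Psi$ has its maximal rank there, and the evaluations at the $w_k$ have rank $\min\{K,h_d\}$ on each $\mathcal P_d$.

Changes in the rates can then compensate any velocity of the points that satisfies $\sum_d(h_d-K)_+$ linear equations. Since $E(K)<0$, a nonzero such velocity exists. The constant rank theorem gives a real curve in the fiber of $\Psi$ along which the points move.

Let $W'$ be the matrix of moved points, and let $G$ consist of its first $C$ columns. For small motions from an interior parameter, $\Theta G$ and $G^{-1}W'$, with the moved rates, are admissible. They give the same distribution, and their product $\Theta W'$ varies along the curve.

*(b)* Combine Propositions 8 and 9 with Lemma 3.

*(c)* The pair $(5,3)$ is covered by Proposition 9(ii). For the other pairs, let $S$ consist of the $s$ orders with $h_d>K^*$. By (S5) below, $s\le3$. At $K=K^*-2$,

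$$\sum_{d\in S}\left\lfloor\frac{m_d-1}n\right\rfloor\ge\sum_{d\in S}\frac{m_d-n}n\ge K+\frac{1+2(n+s)-sn}n>K-1.$$

So the integers required by Lemma 7 exist. For $(D,n)=(6,2)$ we have $K=10$ and $a_6\le8$, which avoids the exception. Lemma 3 finishes the proof. ∎

**Proof of Corollary 2.** Once the memberships are known, the proof of Lemma 3 determines every $\Lambda^{(d)}$. The rates of order $d$ are then determined exactly when the tensors $w_k^{\otimes d}$ are independent. Generically this means $K\le h_d$. The full model is therefore generically identifiable exactly when the memberships are and $K\le h_2=\binom{C+1}2$.

For $D\ge4$, use only the orders up to $4$. Their count at $K=h_2$ is $h_2\,n(n-1)/12$. This is positive for $C\ge3$ and zero for $C=2$, so Theorem 1(b) applies.

For $D=3$, the function $E$ changes sign at $C(C+5)/6\le h_2$. Apply Proposition 9(ii), Lemma 3 and Theorem 1(a). ∎

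## Supplementary Note 2: Detailed derivations

We keep the notation of Proposition 8, with $n\ge2$ and $K=K^*$. Since $E(K+1)=E-n-s\le0$, we have $1\le E\le n+s$.

**The number of orders in $S$.** We have $s\ge2$ because $K<h_{D-1}$. Moreover, $s=2$ exactly when $E(h_{D-2})>0$, which simplifies to $C\ge(D-1)(D-3)$.

Suppose $s\ge3$, and put $d_0=D-s+1$. The inequality $E(h_{d_0})\le0$ says that $\sum_{i=1}^{s-1}(h_{d_0+i}-h_{d_0})\le nh_{d_0}$. The increments of $h_d$ increase strictly, starting from $nh_{d_0}/(d_0+1)$. Hence $\binom s2<d_0+1$, that is,

$$\binom{s+1}2\le D+1.\tag{S5}$$

This holds for all $n\ge2$. Under the hypotheses of Proposition 8, it leaves two regimes.

- **Regime I:** $s=2$, $D\ge5$ and $n\ge7$.
- **Regime II:** $s\ge3$ and $D\ge8$. Here (S5) gives $s\le D-5$, so $d_0\ge6$.

**Inequality (N1).** We have $2g\le nD+2+(s-1)(n-1)$. The first claim follows from $s-1\le D-4$. The second concerns only Regime II, and it follows from

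$$n(3s-1-D)\le s+1.$$

By (S5) and $D\ge8$, the left side is nonpositive unless $s=4$ and $D\in\{9,10\}$. In those cases $E(h_{D-3})\le0$. Now $E(h_{D-3})/(nh_{D-3})$ increases with $n$, and $E(h_{D-3})$ equals $1$ at $(n,D)=(3,9)$ and $572$ at $(6,10)$. So $n=2$ when $D=9$, and $n\le5$ when $D=10$. The displayed inequality holds in both cases.

**Inequality (N2).** We need $m_{D-1}-E\ge n\binom n2+n$. In Regime I,

$$K<\frac{h_D+h_{D-1}}{n+2}=\frac{n+2D}{D(n+2)}h_{D-1}\le\frac{17}{45}h_{D-1}.$$

Thus $m_{D-1}>\frac35h_4$. Since $E\le n+2$, it suffices to note that

$$40\left(\tfrac35h_4-n\tbinom n2-2n-2\right)=n^2(n-5)^2+30n(n-1)-56>0.$$

In Regime II, $K<h_{D-2}$. Hence

$$m_{D-1}\ge\binom{n+D-2}{D-1}+1\ge\binom{n+6}7+D-7,$$

while $E\le n+D-5$. Also $\binom{n+6}7\ge n^3$. Indeed, equality holds at $n=2$, and raising $n$ by one multiplies the left side by $1+7/n\ge(1+1/n)^3$. Therefore $m_{D-1}-E\ge n^3-n-2$. This exceeds the required amount by $(n+1)(n^2-4)/2\ge0$.

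**Inequality (N3).** By (N1), it suffices to show that $b\ge n(D-2)+n^2$.

In Regime I, $nb\ge m_D=m_{D-1}+nh_{D-1}/D$. By (N2), it is enough that

$$h_{D-1}/D\ge n(D-2)+\tbinom{n+1}2 .$$

At $(n,D)=(7,5)$ this reads $66\ge49$. Raising $n$ multiplies the left side by at least $1+4/(n+1)$ and the right side by at most $1+2/n$. Raising $D$ multiplies them by $1+(n-1)/(D+1)$ and by at most $1+1/(D-2)$. So the inequality persists.

In Regime II with $n\ge3$, we use

$$nb\ge m_D>h_D-h_{D-2}\ge n^2(n+D-2).$$

For $n=3$, the last inequality is $(D+1)^2\ge9(D+1)$. Raising $n$ multiplies its left side by at least $1+7/n$ and its right side by at most $(1+1/n)^3$.

For $n=2$, we prove (N3) directly. Here $E(h_{D-3}+1)=-D^2+9D-9<0$. So $K\le h_{D-3}$ and $m_D\ge3D$. Then $2b\ge3D+\rho$ and $2g\le2D+2+\rho$, which gives $b-g\ge3$.

**Inequality (N4).** The smallest cases are as follows.

| Order | $(n,d)$ | $\ell_d$ | $(1-1/d)h_{d-1}$ |
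|---|---|---|---|
| $d=D$ | $(2,8)$ | 30 | 31.5 |
| $d=D$ | $(7,5)$ | 168 | 264 |
| $d=D-1$ | $(2,7)$ | 22 | 24 |
| $d=D-1$ | $(7,4)$ | 71 | 90 |
| $d\le D-2$ | $(2,6)$ | 13 | 17.5 |

Raising $n$ multiplies the last column by $1+(d-1)/(n+1)$. It multiplies $\ell_D$ by at most $1+4/(n+1)$, and the other $\ell_d$ by at most $1+2/(n+1)$. Raising the degree multiplies the last column by at least $1+n/d$, and each $\ell_d$ by at most $1+2/d$. Hence (N4) holds throughout both regimes. ∎
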